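# How often must a location be sampled? Exact conditions for subspace aware recovery of low rank and jointly sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the noiseless two-step recovery of a matrix of rank $r$ with at most $k$ nonzero rows. Each column (frame) is measured with some rows (locations) of a dictionary, and $t\ge r$ navigator locations, common to all frames, supply the row subspace. The known sufficient condition samples each of $\kappa=2k-r+1$ locations on a cluster of frames of rank $r$. We ask when such repetition is necessary.

For any fixed dictionary without vanishing minors, such as the DFT of prime order, we show that clustered masks are the only masks that give uniform recovery from the minimum number of samples. For masks of any size, recovery holds with every such dictionary if and only if the data can be decoded by a chain of multiple measurement vector (MMV) problems, posed on linear combinations of frames.

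We then let $t<\kappa$ and allow each non-navigator location at most $d<r$ samples. For almost all row subspaces, a guarantee for every such dictionary requires $r-d+(\kappa-t)/\lceil d/(r-d)\rceil$ non-navigator samples in some frame. This number, rounded up, suffices when there are enough frames. Savings over standard MMV sampling are therefore possible only when $d>r/2$.

*Index terms:* low rank, joint sparsity, sampling masks, spark, dynamic MRI

## I. INTRODUCTION

A dynamic MRI dataset, arranged with one image frame per column, is often of low rank and jointly sparse. Two-step methods first estimate its row subspace from navigators and then solve for the spatial coefficients [1], [2], [4]. A common design rule is to sample each k-space location at least $r$ times, where $r$ is the rank.

Biswas, Dasgupta, Mudumbai and Jacob [1] observed that masks with equal sampling counts can perform very differently. They proved a sufficient condition in which the frames are divided into clusters of rank $r$, and each cluster shares a sampling pattern. The second step then becomes a single MMV problem, to which a spark bound applies. Their analysis does not say whether the clusters are needed. Since sparsity couples the locations, one might expect to do as well by visiting more locations less often.

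In this paper we determine what the repetition is needed for. All results concern uniqueness from noiseless data, for every signal on which the navigator step succeeds.

1. At the minimum sample count, clusters are unavoidable for each individual dictionary without vanishing minors (Theorem III.2).
2. For an arbitrary mask and row subspace, we find the exact condition under which recovery holds for all such dictionaries (Theorem IV.1). The condition of [1] is its one-step case.
3. For guarantees of this second kind, we find the least number of samples per frame when non-navigator locations are visited at most $d<r$ times. The answer is exact for almost all row subspaces (Theorem V.1). It remains exact for all full spark row subspaces when $d\le r/2$, or when $r-d$ divides $d$ and the sparsity is large (Theorem V.2).

We now relate these results to the literature. Necessary conditions for two-step recovery without sparsity appear in [3]. The rank aware MMV bound is due to Chen and Huo [5], and its sharpness was shown by Davies and Eldar [6]. Both concern a single measurement matrix shared by all columns.

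When the support is known, the second step is erasure decoding of a product code. Work on maximally recoverable codes [8], [9], [10] asks which patterns the *best* component codes correct. A spark guarantee concerns the *worst* spatial code of full spark, and here the support is unknown as well. To our knowledge this question has not been treated.

Our chain of MMV problems resembles multistage decoding of generalized concatenated codes [13]. The main point is its converse, whose proof is in the spirit of orthogonal representations in general position [12]. We also use one direction of the generic intersection formula of [11] and [9], and include its proof.

## II. PRELIMINARIES AND OBJECTIVE

### A. Signal Model & Assumptions

We write the data matrix as $\mathbf X=\mathbf P\mathbf Q\in\mathbb C^{n\times N}$, where $\mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_N]\in\mathbb C^{r\times N}$ is the row subspace matrix. A *dictionary* is a matrix $\mathbf A\in\mathbb C^{M\times n}$ with rows $\mathbf a_i^T$. A *mask* assigns to each location $i$ a set $J_i\subseteq\{1,\dots,N\}$ of frames. The samples are

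$$y_{ij}=\mathbf a_i^T\mathbf P\mathbf q_j,\qquad j\in J_i. \tag{1}$$

Every column-wise linear measurement scheme has this form. A designated set of $t$ locations, the *navigators*, is sampled in all frames. Their rows form the matrix $\boldsymbol\Phi$. Throughout,

$$\kappa=2k-r+1 .$$

**Standing Assumption:**

1. $2\le r\le k$ and $n\ge 2k$.
2. $\mathbf Q$ has rank $r$, and $\mathbf P$ is jointly $k$-sparse, i.e., it has at most $k$ nonzero rows.
3. $r\le t\le\kappa$, and any $r$ columns of $\boldsymbol\Phi$ are linearly independent.

### B. Two notions of recovery

The first step finds the row subspace exactly when $\operatorname{rank}(\boldsymbol\Phi\mathbf P)=r$. We say that a mask *succeeds* for $(\mathbf A,\mathbf Q)$ if, for every such $\mathbf P$, the matrix $\mathbf P\mathbf Q$ is the only jointly $k$-sparse matrix of rank at most $r$ with the samples (1).

A dictionary is *totally nonsingular* if all its square submatrices are nonsingular. Equivalently, every selection of its rows has the largest possible spark. Generic matrices have this property, as does the DFT of prime order, by Chebotarëv's theorem [7]. The two-dimensional DFT does not.

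A mask is *certified* for $\mathbf Q$ if it succeeds for every totally nonsingular $\mathbf A$. Certified masks are thus the ones that can be justified by the spark of the dictionary alone. A particular dictionary may succeed on a mask that is not certified.

The samples at location $i$ determine the functional $\mathbf a_i^T\mathbf P$ on the subspace

$$U_i=\operatorname{span}\{\mathbf q_j:j\in J_i\}\subseteq\mathbb C^r .$$

In this notation, the argument of [1, Theorem IV.1] applies when $\kappa$ locations have $U_i=\mathbb C^r$. The spark inequality printed there must be read as strict, as the case $r=1$ shows.

## III. MASKS WITH THE MINIMUM NUMBER OF SAMPLES

We first keep the dictionary fixed. The null space of the sampling map is

$$\mathcal K=\{\mathbf H\in\mathbb C^{n\times r}:\ \mathbf a_i^T\mathbf H\mathbf u=0\ \text{ for all } i \text{ and all }\mathbf u\in U_i\}.$$

Let $\operatorname{supp}\mathbf H$ denote the set of nonzero rows of $\mathbf H$.

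*Theorem III.1.* Under the standing assumption, a mask succeeds for $(\mathbf A,\mathbf Q)$ if and only if every nonzero $\mathbf H\in\mathcal K$ satisfies

$$|\operatorname{supp}\mathbf H|>2k-r+\operatorname{rank}\mathbf H. \tag{2}$$

All proofs are in the appendix. Condition (2) asks more of null matrices of higher rank. At the minimum sample count, this forces the sparsest null matrices to have rank one, which in turn determines the form of the mask.

*Theorem III.2.* Under the standing assumption, a mask that succeeds for $(\mathbf A,\mathbf Q)$ has at least $r(\kappa-t)$ non-navigator samples.

- (a) If it has exactly this many, the matrix formed by all sampled rows of $\mathbf A$ has rank $\kappa$ and spark $\kappa+1$.
- (b) If $\mathbf A$ is totally nonsingular, a mask with exactly this many succeeds if and only if it uses $\kappa-t$ non-navigator locations, each sampled in $r$ frames whose vectors $\mathbf q_j$ are linearly independent.

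The clustered masks of [1] are therefore the only optimal masks, once different locations are allowed overlapping clusters. For the DFT of prime order, any mask that spreads the same number of samples over more locations fails on some signal, even if it is designed with full knowledge of $\mathbf Q$.

## IV. NECESSARY AND SUFFICIENT CONDITIONS FOR CERTIFIED RECOVERY

We now allow any number of samples. For subspaces $Z\subsetneq W\subseteq\mathbb C^r$, define

$$\nu(Z,W)=\#\{i:\ W\subseteq Z+U_i\}.$$

Suppose the restriction of $\mathbf P$ to $Z$ is already known. Then $\mathbf a_i^T\mathbf P$ is known on $Z+U_i$. The restriction of $\mathbf P$ to $W$ is a jointly $k$-sparse matrix of rank $\dim W$, and it is now observed at $\nu(Z,W)$ common locations. For a totally nonsingular dictionary, the MMV bound [5] shows that it is determined when

$$\nu(Z,W)\ \ge\ 2k+1-\dim W. \tag{3}$$

We call the step $Z\to W$ *admissible* if (3) holds. The next result shows that repeating such steps is the only way in which spark can guarantee recovery.

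*Theorem IV.1.* Under the standing assumption, the following are equivalent for any mask and any $\mathbf Q$.

- (a) The mask is certified for $\mathbf Q$.
- (b) Every proper subspace $Z$ of $\mathbb C^r$, including $\{0\}$, has an admissible step $Z\to W$.
- (c) There is a chain $\{0\}=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_L=\mathbb C^r$ of admissible steps.

By (b), the steps may be chosen greedily. Enlarging $W$ to the intersection of the spaces $Z+U_i$ that contain it preserves (3). This intersection can be written using at most $r$ of those spaces, so the test needs polynomially many linear algebra operations when $r$ is fixed.

### A. Examples

*Clusters of full rank.* The single step $\{0\}\to\mathbb C^r$ is admissible exactly when $\kappa$ locations have $U_i=\mathbb C^r$. This is the condition of [1].

*Clusters of rank one.* Suppose each cluster consists of copies of one frame, as when a periodic partition resonates with periodic data [1, Section V-C]. Let the clusters span distinct lines and have $m$ locations each, and let $t<\kappa$. A first step then requires $t+m\ge 2k$, however often each location is sampled.

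*A frame that is never acquired.* Let $r=3$. Sample frames 1 and 2 at $m$ locations, and frames 3 and 4 at $m$ other locations. The spaces $\operatorname{span}\{\mathbf q_1,\mathbf q_2\}$ and $\operatorname{span}\{\mathbf q_3,\mathbf q_4\}$, if both are planes, share a nonzero vector $\mathbf w$. The image $\mathbf P\mathbf w$ is known at $t+2m$ locations, although each acquired frame has only $t+m$ samples. The constructions of the next section rest on this effect.

## V. THE COST OF SAMPLING A LOCATION FEWER THAN $r$ TIMES

Fix $1\le d<r$ and put $e=r-d$. A mask has *type* $(t,d,m)$ if it has $t$ navigators, every other location is sampled at most $d$ times, and every frame contains at most $m$ non-navigator locations. The term "almost all" refers to Lebesgue measure on $\mathbb C^{r\times N}$.

*Theorem V.1.* Suppose the standing assumption holds and $t<\kappa$.

- (a) Fix a mask of type $(t,d,m)$. For almost all $\mathbf Q$, the mask can be certified for $\mathbf Q$ only if

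$$m\ \ge\ e+\frac{\kappa-t}{\lceil d/e\rceil}. \tag{4}$$

  The same holds for an arbitrary mask, if $t<\kappa$ counts the locations sampled more than $d$ times and $m$ bounds the number of remaining locations in any frame.

- (b) If (4) holds, there is a mask of type $(t,d,m)$, with $N=(e+1)d\lceil d/e\rceil$ frames, that is certified for almost all $\mathbf Q$.

Standard MMV sampling takes $\kappa-t$ samples per frame beyond the navigators. When $d\le r/2$, the bound (4) is larger than this. Above $r/2$, the saving for large $k$ is the factor $\lceil d/(r-d)\rceil$, which reaches $r-1$ at $d=r-1$.

Taking $d=r-1$ in (a) also gives a converse to the usual design rule. For almost all $\mathbf Q$, a certified mask with at most $m\ge1$ non-navigator samples per frame has at least

$$\kappa-(r-1)(m-1)$$

locations that are sampled $r$ times or more. When $rm\ll k$, nearly all of the repetition prescribed in [1] is necessary.

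We next ask for one mask that works for every *full spark* $\mathbf Q$, meaning that any $r$ columns of $\mathbf Q$ are independent. Put

$$\Lambda=4r^2,\qquad R=\lceil 3\Lambda^2\ln\Lambda\rceil .$$

*Theorem V.2.* Suppose the standing assumption holds and $t<\kappa$. In each of the following cases there is a mask of type $(t,d,m)$, on sufficiently many frames, that is certified for every full spark $\mathbf Q$.

- (a) $d\le r/2$ and (4) holds.
- (b) $d>r/2$ and

$$m\ \ge\ e+\frac{\kappa-t}{\lfloor d/e\rfloor},\qquad m\ \ge\ \min\left\{\binom{r-1}{d-1},\,R\right\}. \tag{5}$$

If the least integer $m$ satisfying the first inequality in (5) is at least $R$, the mask in (b) can be chosen with $O(r^3)$ frames and $O(rk)$ non-navigator samples.

Almost all $\mathbf Q$ have full spark, so (4) is necessary here too. The two theorems therefore match when $d\le r/2$. They also match when $e$ divides $d$ and $\kappa-t$ is large enough for the second inequality in (5) to follow from the first.

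For example, let $r=t=6$ and $k=100$. Standard MMV sampling needs 189 non-navigator samples per frame. The least values of $m$ are as follows, both for almost all $\mathbf Q$ and for all full spark $\mathbf Q$.

| Samples per location, $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Least $m$ | 194 | 193 | 192 | 97 | 39 |

## VI. CONCLUSION

At the minimum sample count, clusters of full rank are necessary for every totally nonsingular dictionary. With more samples, a mask is certified exactly when it can be decoded by successive MMV steps. For almost all row subspaces, certified savings over MMV sampling require some non-navigator locations to be sampled more than $r/2$ times.

For guarantees over all full spark $\mathbf Q$, a gap remains between $\lfloor d/e\rfloor$ and $\lceil d/e\rceil$ when $d>r/2$ and $e$ does not divide $d$. We have not addressed noise or efficient solution of the MMV steps.

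## VII. APPENDIX: PROOFS

For a set $S$ of pixels, $\mathbf H_S$ denotes the corresponding rows of $\mathbf H$, and $\boldsymbol\Phi_S$ the corresponding columns of $\boldsymbol\Phi$. We use two elementary facts.

- **(F1)** A subspace of dimension $h\ge1$ supported on $\sigma$ coordinates contains a nonzero vector with at most $\sigma-h+1$ nonzero entries.
- **(F2)** If $\mathbf A$ is totally nonsingular, no $\ell$ of its rows annihilate a nonzero vector with at most $\ell$ nonzero entries.

### A. Proof of Theorem III.1

*Proof.* **Sufficiency.** Let $\operatorname{rank}(\boldsymbol\Phi\mathbf P)=r$. Suppose $\mathbf X'\ne\mathbf P\mathbf Q$ is jointly $k$-sparse, has rank at most $r$, and has the same samples. Since $\boldsymbol\Phi\mathbf X'=\boldsymbol\Phi\mathbf P\mathbf Q$ has rank $r$, the row space of $\mathbf X'$ is that of $\mathbf Q$. Hence $\mathbf X'=\mathbf P'\mathbf Q$ with $\mathbf P'$ jointly $k$-sparse.

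The matrix $\mathbf H=\mathbf P-\mathbf P'$ lies in $\mathcal K$ and has rank $h\ge 1$. On $\ker\mathbf H$, the maps $\mathbf P$ and $\mathbf P'$ agree and are injective. Their supports therefore share at least $r-h$ rows. Thus $|\operatorname{supp}\mathbf H|\le 2k-r+h$, which violates (2).

**Necessity.** We use Gottlieb's theorem [14]: if $h\le u\le v-h$, and a complex function on the $h$-subsets of a $v$-set sums to zero over the $h$-subsets of every $u$-subset, then the function is zero.

Let $\mathbf H\in\mathcal K$ have rank $h\ge1$ and violate (2). Choose

- a set $T\supseteq\operatorname{supp}\mathbf H$ with $|T|=2k-r+h$,
- a set $B\subseteq T$ indexing $h$ independent rows of $\mathbf H$, and
- a set $O\subseteq T\setminus B$ with $|O|=r-h$.

Then $|T\setminus O|=2u$, where $u=k-r+h\ge h$.

Let $\mathbf E$ be a matrix whose null space is the range of $\boldsymbol\Phi_O$. The $r$ columns of $\boldsymbol\Phi_{O\cup B}$ are independent, so $\mathbf E\boldsymbol\Phi_B$ has rank $h$. Choose $h$-sets $\alpha$ and $\beta$ such that

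$$\omega(B')=\det(\mathbf E\boldsymbol\Phi)_{\alpha,B'}\ \det\mathbf H_{B',\beta}$$

is nonzero at $B'=B$. For $S\subseteq T\setminus O$, the Cauchy–Binet formula shows that the $(\alpha,\beta)$ minor of $\mathbf E\boldsymbol\Phi_S\mathbf H_S$ is the sum of $\omega$ over the $h$-subsets of $S$. By Gottlieb's theorem, this minor is nonzero for some $S$ of size $u$.

The null space $V$ of $\mathbf E\boldsymbol\Phi_S\mathbf H_S$ then has dimension at most $r-h=|O|$. On $V$ we have $\boldsymbol\Phi_S\mathbf H_S=\boldsymbol\Phi_O\mathbf Y_0$ for some linear map $\mathbf Y_0$. Choose $\mathbf Y\in\mathbb C^{|O|\times r}$ so that $\mathbf Y_0+\mathbf Y$ is injective on $V$. Define $\mathbf P_S=\mathbf H_S$ and $\mathbf P_O=\mathbf Y$, with all other rows zero.

Suppose $\boldsymbol\Phi\mathbf P\mathbf v=0$. Applying $\mathbf E$ gives $\mathbf v\in V$. Then $\boldsymbol\Phi_O(\mathbf Y_0+\mathbf Y)\mathbf v=0$, so $\mathbf v=0$. Hence $\operatorname{rank}(\boldsymbol\Phi\mathbf P)=r$.

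Finally, $\mathbf P$ is supported on $S\cup O$, and $\mathbf P'=\mathbf P-\mathbf H$ is supported on $T\setminus S$. Both sets have size $k$. The matrices $\mathbf P\mathbf Q$ and $\mathbf P'\mathbf Q$ are distinct and have the same samples, so the mask fails. $\square$

### B. Proof of Theorem III.2

*Proof.* Let the mask succeed, and let $\sigma$ be its number of non-navigator samples. By (2), no nonzero element of $\mathcal K$ has $\kappa$ or fewer nonzero rows. Location $i$ imposes at most $\dim U_i$ independent equations on $\mathbf H$. Therefore

$$r\kappa\ \le\ \sum_i\dim U_i\ \le\ rt+\sigma, \tag{6}$$

which is the lower bound.

Suppose equality holds. Then $\dim U_i=|J_i|$ for each non-navigator, so every sampled location has $U_i\ne\{0\}$. Fix any set $T$ of $\kappa+1\le n$ pixels. The elements of $\mathcal K$ supported on $T$ form a space $\mathcal K_T$ of dimension at least $r(\kappa+1)-r\kappa=r$. By (2), each nonzero element of $\mathcal K_T$ has rank one and support exactly $T$.

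Take two linearly independent elements $\mathbf c_1\mathbf v_1^T$ and $\mathbf c_2\mathbf v_2^T$ of $\mathcal K_T$. Their sum has rank one, so either $\mathbf c_1,\mathbf c_2$ or $\mathbf v_1,\mathbf v_2$ are parallel. In the second case, some nonzero combination has a zero row in $T$, which is impossible. All elements therefore share one column vector $\mathbf c$. Counting dimensions gives

$$\mathcal K_T=\{\mathbf c\mathbf v^T:\mathbf v\in\mathbb C^r\}.$$

Hence $\mathbf a_i^T\mathbf c=0$ at every sampled location.

Let $\mathbf D$ be the matrix of sampled rows. We have shown that any $\kappa+1$ of its columns are dependent. Any $\kappa$ columns are independent, because a $\kappa$-sparse null vector $\mathbf c'$ of $\mathbf D$ would give elements $\mathbf c'\mathbf v^T\in\mathcal K$ violating (2). This proves (a).

If $\mathbf A$ is totally nonsingular, then (a) implies that exactly $\kappa$ locations are sampled. Equality in (6) forces $U_i=\mathbb C^r$ for all of them, and $|J_i|=r$ for the non-navigators.

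Conversely, suppose $\kappa$ locations have $U_i=\mathbb C^r$. If a nonzero $\mathbf H\in\mathcal K$ violated (2), then by (F1) its range would contain a nonzero $\kappa$-sparse vector. These $\kappa$ rows annihilate that vector, contradicting (F2). $\square$

### C. Proof of Theorem IV.1

*Proof.* **(b) implies (c).** Take admissible steps from $\{0\}$ until $\mathbb C^r$ is reached.

**(c) implies (b).** Given a proper subspace $Z$, let $\ell$ be the first index with $Z_\ell\not\subseteq Z$, and put $W=Z+Z_\ell$. Since $Z_{\ell-1}\subseteq Z$, the inclusion $Z_\ell\subseteq Z_{\ell-1}+U_i$ implies $W\subseteq Z+U_i$. Thus

$$\nu(Z,W)\ge 2k+1-\dim Z_\ell\ge 2k+1-\dim W .$$

**(b) implies (a).** Let $\mathbf A$ be totally nonsingular, and suppose a nonzero $\mathbf H\in\mathcal K$ violates (2). With $Z=\ker\mathbf H$, this means $|\operatorname{supp}\mathbf H|\le 2k-\dim Z$.

Take an admissible step $Z\to W$. The space $\mathbf HW$ has dimension $\dim W-\dim Z$. By (F1), it contains a nonzero vector with at most $2k+1-\dim W$ nonzero entries. Every row counted by $\nu(Z,W)$ annihilates this vector, which contradicts (3) and (F2). Theorem III.1 now gives (a).

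**(a) implies (b).** Suppose a proper subspace $Z$ has no admissible step, so that

$$\nu(Z,W)\le 2k-\dim W\qquad\text{for all }W\supsetneq Z. \tag{7}$$

Put $\rho=r-\dim Z$ and $K=2k-r+\rho$. We construct a totally nonsingular dictionary with a null matrix of rank $\rho$ supported on $K$ rows. We may assume $M\ge K$, by adding unsampled locations and deleting them at the end. This does not affect (7).

*Step 1: the values of the null matrix at the locations.* Let $\boldsymbol\Pi\in\mathbb C^{\rho\times r}$ have kernel $Z$, and define

$$L_i=\{\mathbf b\in\mathbb C^\rho:\ \mathbf b^T\boldsymbol\Pi\mathbf u=0\text{ for all }\mathbf u\in U_i\}.$$

We claim that vectors $\mathbf b_i\in L_i$ can be chosen so that any $K$ of them span $\mathbb C^\rho$.

Fix a set $I$ of $K$ locations. By the defect form of Rado's theorem [15], the largest rank of a family $(\mathbf b_i)_{i\in I}$ with $\mathbf b_i\in L_i$ is

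$$\min_{I'\subseteq I}\Big(\dim\sum_{i\in I'}L_i+|I\setminus I'|\Big). \tag{8}$$

For a given $I'$, put $W=\bigcap_{i\in I'}(Z+U_i)$, with $W=\mathbb C^r$ if $I'$ is empty. The sum of the $L_i$ over $I'$ is the annihilator of $\boldsymbol\Pi W$, so it has dimension $r-\dim W$.

If $W=Z$, this dimension is $\rho$. Otherwise (7) gives $|I'|\le 2k-\dim W$, and the expression in (8) is at least

$$(r-\dim W)+K-(2k-\dim W)=\rho .$$

Hence, for each $I$, some $\rho\times\rho$ minor of $(\mathbf b_i)_{i\in I}$ is a nonzero polynomial on $\prod_iL_i$. A point at which none of these finitely many polynomials vanishes proves the claim. Let $\mathbf B\in\mathbb C^{M\times\rho}$ have rows $\mathbf b_i^T$.

*Step 2: the dictionary.* Take the first $K$ columns of $\mathbf A$ to be $[\mathbf B\ \ \mathbf C]\,\mathbf G$, where $\mathbf C\in\mathbb C^{M\times(K-\rho)}$ and $\mathbf G\in\mathbb C^{K\times K}$.

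Any $K$ rows of $\mathbf B$ can be completed to an invertible matrix by a suitable $\mathbf C$. Varying $\mathbf G$ then turns those rows into an arbitrary matrix. Every minor of $[\mathbf B\ \ \mathbf C]\mathbf G$ is therefore a nonzero polynomial in $(\mathbf C,\mathbf G)$. Choose $\mathbf C$ and $\mathbf G$ so that these minors and $\det\mathbf G$ are all nonzero.

Append the other $n-K$ columns one at a time. Each new minor is a nonzero linear form in the new column, so total nonsingularity can be maintained.

*Step 3: the null matrix.* Let the first $K$ rows of $\mathbf H$ be

$$\mathbf G^{-1}\begin{bmatrix}\boldsymbol\Pi\\ \mathbf 0\end{bmatrix},$$

and let its other rows be zero. Then $\mathbf A\mathbf H=\mathbf B\boldsymbol\Pi$, so $\mathbf H\in\mathcal K$ by the definition of $L_i$. This matrix has rank $\rho\ge1$ and at most $K=2k-r+\rho$ nonzero rows. By Theorem III.1, the mask fails for $\mathbf A$. $\square$

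### D. Proof of Theorem V.1

For a nonempty set $I'$ of locations, write

$$f(I')=r-\Big|\bigcap_{i\in I'}J_i\Big| .$$

The following lemma is one direction of the formula in [11], [9].

*Lemma VII.1.* Let $I$ be a nonempty set of locations with $|J_i|<r$ for all $i\in I$. There is a partition $I_1,\dots,I_u$ of $I$ such that, for almost all $\mathbf Q$,

$$\operatorname{codim}\bigcap_{i\in I}U_i\ \ge\ \sum_{s=1}^u f(I_s).$$

*Proof.* If $I'$ and $I''$ intersect, then $f(I')+f(I'')\ge f(I'\cup I'')+f(I'\cap I'')$. Choose nonnegative integers $x_i$ of largest total, subject to

$$x(I'):=\sum_{i\in I'}x_i\le f(I')\qquad\text{for all nonempty }I'\subseteq I .$$

Call $I'$ tight if equality holds. By maximality, every $i$ lies in a tight set. By the inequality for $f$, the union of two intersecting tight sets is tight. The maximal tight sets $I_1,\dots,I_u$ therefore partition $I$, and $\sum_sf(I_s)=x(I)\le r$.

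Choose disjoint sets $E_i\subseteq\{1,\dots,r\}$ with $|E_i|=x_i$. Let $\mathbf Q_0$ be zero on each block $E_i\times J_i$ and generic elsewhere.

For a nonempty $T\subseteq J_i$, put $I'=\{i'\in I:T\subseteq J_{i'}\}$. Exactly $x(I')$ rows of $\mathbf Q_0$ vanish on all of $T$, and $x(I')\le f(I')\le r-|T|$. By Hall's theorem, the columns of $\mathbf Q_0$ indexed by $J_i$ are independent.

At $\mathbf Q_0$, every vector of $\bigcap_iU_i$ vanishes on $\bigcup_iE_i$. The intersection thus has codimension at least $x(I)$.

Finally, fix $i_0\in I$, and let $\mathbf Q_{J_i}$ denote the columns indexed by $J_i$. Whenever each $\mathbf Q_{J_i}$ has independent columns, $\bigcap_iU_i$ is isomorphic to the kernel of the map

$$(\mathbf c_i)_{i\in I}\mapsto(\mathbf Q_{J_i}\mathbf c_i-\mathbf Q_{J_{i_0}}\mathbf c_{i_0})_{i\ne i_0}.$$

For almost all $\mathbf Q$, the rank of this map is at least its rank at $\mathbf Q_0$. $\square$

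*Proof of (a).* Take $\mathbf Q$ for which Lemma VII.1 holds for all the finitely many sets $I$. If the mask is certified, Theorem IV.1 gives an admissible step $\{0\}\to W$. Put $c=r-\dim W\le r-1$.

Let $I$ be the set of locations that are sampled at most $d$ times and satisfy $W\subseteq U_i$. By (3),

$$|I|\ge\kappa+c-t>0 .$$

The lemma gives a partition of $I$ with $\sum_{s=1}^u f(I_s)\le c$. Each term is at least $e$, so $ue\le c$ and

$$u\le\lfloor (r-1)/e\rfloor=\lceil d/e\rceil .$$

Each term is also less than $r$. The locations of $I_s$ therefore share a frame, and $|I_s|\le m$. It follows that $um\ge|I|\ge\kappa-t+ue$, which gives (4). The argument uses only that at most $t$ locations are sampled more than $d$ times.

*Proof of (b).* Put $F=\lceil d/e\rceil$, so that $Fe\le r-1$. Condition (4) reads $t+Fm\ge\kappa+Fe$.

Divide the frames into $e+1$ rounds, each consisting of $F$ groups of $d$ frames. Give each group $m$ locations of its own, sampled in all of its frames.

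Start with $Z_0=\{0\}$. Let $V_1,\dots,V_F$ be the spans of the groups in round $\ell$, and define

$$Z_\ell=\bigcap_{s=1}^F(Z_{\ell-1}+V_s).$$

The space $Z_{\ell-1}$ depends only on earlier rounds. Put $z=\dim Z_{\ell-1}$. By Fubini's theorem, for almost all $\mathbf Q$ each $Z_{\ell-1}+V_s$ has codimension $\max(e-z,0)$.

If $z\ge e$, then $Z_\ell=\mathbb C^r$. If $z<e$, then $Z_\ell$ has codimension at most $F(e-z)\le r-1-z$, so it strictly contains $Z_{\ell-1}$. The chain therefore reaches $\mathbb C^r$ within $e+1$ rounds.

Every $Z_\ell$ with $\ell\ge1$ has codimension at most $Fe$. Hence each step up to that point satisfies

$$\nu(Z_{\ell-1},Z_\ell)\ge t+Fm\ge\kappa+Fe\ge 2k+1-\dim Z_\ell ,$$

and Theorem IV.1 applies. $\square$

### E. Proof of Theorem V.2

*Proof of (a).* Here (4) reads $t+m\ge 2k+1-d$. Split $r$ frames into groups of size $d$, with the last group possibly smaller. Give each group $m$ locations of its own.

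Let $Z_\ell$ be the span of the first $\ell$ groups. For full spark $\mathbf Q$, these spaces increase strictly to $\mathbb C^r$, and each has dimension at least $d$. Since $\nu(Z_{\ell-1},Z_\ell)\ge t+m$, every step is admissible.

*Proof of (b).* Put $F=\lfloor d/e\rfloor$. Take $F$ disjoint groups of $d$ frames, each with $m$ locations of its own. Let $W$ be the intersection of their spans. Its codimension is between $e$ and $Fe\le d$, so $W$ is a proper subspace with $\dim W\ge e$. By (5),

$$\nu(\{0\},W)\ge t+Fm\ge\kappa+Fe\ge 2k+1-\dim W .$$

The step $\{0\}\to W$ is therefore admissible.

Choose $Z\subseteq W$ of dimension $e$. Let $\mathbf p_j$ be the image of $\mathbf q_j$ in $\mathbb C^r/Z\cong\mathbb C^d$. Since $\mathbf Q$ has full spark, no hyperplane of $\mathbb C^d$ contains $r$ of the $\mathbf p_j$.

Call location $i$ *good* if the vectors $\mathbf p_j$, $j\in J_i$, span $\mathbb C^d$. A good location has $W+U_i=\mathbb C^r$. The step $W\to\mathbb C^r$ will thus be admissible if we add, on new frames, a fixed family of locations of which at least $\kappa-t$ are good for every $\mathbf Q$ and $Z$. We give one construction for each term of the minimum in (5).

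*First construction.* Take $r$ new frames, and one location for each of their $d$-subsets. Each frame lies in $\binom{r-1}{d-1}$ of these subsets. The $r$ vectors $\mathbf p_j$ span $\mathbb C^d$, so at least one location is good. Use $\kappa-t$ copies of this block on disjoint frames.

*Second construction.* Take $\Lambda$ new frames. Draw $R$ ordered $d$-tuples of them independently and uniformly, and assign one location to the frames of each tuple.

Fix $\mathbf p_1,\dots,\mathbf p_\Lambda$ with no $r$ in a hyperplane. Each entry of a tuple lies in the span of the preceding entries with probability at most $r/\Lambda$. A tuple therefore fails to be a basis with probability at most $dr/\Lambda\le1/4$. By Hoeffding's inequality, fewer than $R/2$ locations are good with probability at most $\exp(-R/8)$.

Which tuples are bases depends only on the zero pattern of $\Lambda^d$ determinants. These are polynomials of degree at most $d$ in $d\Lambda$ variables. By [16], $h$ polynomials of degree at most $D$ in $v$ variables have at most $\binom{hD+v}{v}$ zero patterns. In our case the number of patterns is at most

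$$(d\Lambda^d+1)^{d\Lambda}\le\Lambda^{(d+1)d\Lambda}\le\exp\!\big(\tfrac14\Lambda^2\ln\Lambda\big)<\exp(R/8).$$

A union bound over the patterns shows that some choice of tuples has at least $R/2$ good locations for every such configuration. Fix this block. It places at most $R$ locations in any frame. Use $\lceil 2(\kappa-t)/R\rceil$ copies, each with its own locations, and let up to $\lfloor m/R\rfloor$ copies share a set of $\Lambda$ frames.

In either construction the mask has type $(t,d,m)$, and Theorem IV.1 shows that it is certified.

For the final assertion, let $m\ge R$ be the least integer satisfying the first inequality in (5). Then $R\le Fm\le\kappa-t+2d$. The second construction uses at most

$$d\,\big(Fm+2(\kappa-t)+R\big)\le 4d(\kappa-t+d)=O(rk)$$

non-navigator samples. There are at most $3Fm/R$ copies of the block, and $\lfloor m/R\rfloor\ge m/(2R)$. Hence $6F$ sets of $\Lambda$ frames suffice, and $N\le Fd+6F\Lambda=O(r^3)$. $\square$
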